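\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\begin{document}

\title{Direct Quantile Regression Estimation for Large Portfolios with Multivariate Conditional Heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Value-at-Risk of a portfolio is commonly computed from a forecast of the covariance matrix of its $m$ assets. This paper shows that the matrix can be bypassed, and that much is gained by doing so. We consider the BEKK multivariate GARCH model with unstructured coefficient matrices, finite variance and normal scale mixture innovations. A single semidefinite quantile regression consistently estimates the conditional quantile of any given portfolio once the sample size $n$ exceeds $m$ by logarithmic factors, although the model may have of order $m^4$ parameters. Up to logarithms, the relative error is $(m/n)^{1/2}$ for the standard model and $(m/n)^{1/4}$ for the general one. Both rates are minimax, the second for $n\le m^3$. In contrast, a covariance matrix forecast that is a low-degree polynomial in the data needs about $m^2$ observations, even when it is judged one portfolio at a time. This obstacle is computational, since exhaustive likelihood maximization avoids it. A reduction extends it to all polynomial-time covariance forecasts, conditionally on the hardness of an explicit testing problem.
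\end{abstract}

\section{Introduction}

Financial institutions hold hundreds of assets, and the risk figure they report, the Value-at-Risk (VaR), is a conditional quantile of the portfolio return. A benchmark description of the return vector $x_t\in\mathbb R^m$ is the BEKK model of Engle and Kroner (1995),
\begin{equation}\label{bekk}
x_t=H_t^{1/2}\eta_t,\qquad
H_t=\Omega+\sum_{i=1}^q\sum_{l=1}^JA_{il}x_{t-i}x_{t-i}'A_{il}'+\sum_{j=1}^p\sum_{l=1}^JB_{jl}H_{t-j}B_{jl}'.
\end{equation}
We call the model \emph{standard} if $J=1$ and $p\le1$, which is the form most used in practice. We call it \emph{general} if $p$ and $J$ are arbitrary. The two forms have of order $m^2$ and up to order $m^4$ parameters, respectively. For spherical innovations, the portfolio with weights $a$ has conditional quantile
\begin{equation}\label{quant}
Q_t=Q_\tau(a'x_t|\mathcal F_{t-1})=Q_{\tau,\eta}\sqrt{a'H_ta}.
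\end{equation}
Here $\mathcal F_t$ is generated by the returns of all assets up to time $t$, and $Q_{\tau,\eta}$ is the $\tau$th quantile of a coordinate of $\eta_t$.

For $m=1$, Zheng, Zhu, Li and Xiao (2016) removed the square root in \eqref{quant} by the transformation $T(x)=x^2\sgn(x)$. Their hybrid estimator fits the volatility by quasi-maximum likelihood and then runs a linear quantile regression. They ended by posing portfolio quantile estimation under \eqref{bekk} as an open problem. For large $m$, the difficulty is the first stage, a non-convex optimization over far more parameters than there are trading days.

Earlier work has taken three routes. The first keeps $m$ fixed. The likelihood theory is then given by Comte and Lieberman (2003) and Hafner and Preminger (2009), under high moment conditions. The resulting VaR estimators are studied by Rombouts and Verbeek (2009) and Francq and Zako\"ian (2018), also for non-spherical innovations. The second route imposes structure, such as scalar dynamics (Pakel et al., 2021) or a tensor form (Gong and Jiang, 2026). The closest non-asymptotic result is that of Chen, Lin and Zhu (2025), who obtain nearly minimax rates when $p=0$, the coefficients are sparse and the returns have more than four moments. The third route fits a univariate model to the reconstructed portfolio returns (Francq and Zako\"ian, 2020). It scales well, but it conditions only on the portfolio's own past, so its target generally differs from \eqref{quant}. We know of no earlier guarantee for \eqref{quant} when $m$ grows and the coefficients are unstructured.

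This paper determines how many observations the problem requires, and which kind of method can work with so few. There are three findings.
\begin{itemize}
\item[(a)] One convex program estimates $Q_{n+1}$ with relative error $(m/n)^{1/2}$ in the standard model and $(m/n)^{1/4}$ in the general model, up to logarithms. It needs only second moments, no sparsity and no likelihood fit.
\item[(b)] No estimator improves on either exponent.
\item[(c)] Suppose that a method first forecasts $H_{n+1}$ and then substitutes the forecast into \eqref{quant}. If the forecast is a low-degree polynomial in the data, the method needs about $m^2$ observations.
\end{itemize}
The reason for the gap is as follows. Given $a$, the variable $T(Q_t)$ is a sum of positive semidefinite quadratic forms in past returns, with bounded total trace. Estimating it is a matrix recovery problem. A covariance forecast must be prepared without knowing $a$, and this is a recovery problem for a tensor of order four.

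Several ingredients are borrowed. The transformation is that of Zheng et al.\ (2016), the truncated ARCH($\infty$) form follows Xiao and Koenker (2009), and the self-weighting follows Ling (2005). Lifting with a trace penalty comes from phase retrieval (Cand\`es et al., 2013; Cai and Zhang, 2015). For independent data, related rates appear in Negahban and Wainwright (2011) and Alquier et al.\ (2019). Gaps between $m$ and $m^2$ for fourth-order structure are known in independent component analysis (Auddy and Yuan, 2023); see also Tang et al.\ (2026). The new technical steps are mixing and curvature bounds for \eqref{bekk} with explicit dependence on $m$, and a lower bound for matrix forecasts that requires accuracy only at one portfolio at a time.

Section 2 presents the estimator and its error bound, and Section 3 gives the minimax lower bounds. Section 4 treats methods based on a covariance forecast, and Section 5 concludes. The proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. The check function is $\rho_\tau(x)=x[\tau-1\{x<0\}]$.

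\section{The Proposed Direct Conditional Quantile Estimation Procedure}

Let $y_t=T(a'x_t)$ and $b_\tau=T(Q_{\tau,\eta})$. By symmetry the $\tau$th and $(1-\tau)$th quantiles differ only in sign, so we fix $\tau\in(1/2,1)$. Repeated substitution in \eqref{bekk} gives
\begin{equation}\label{arch}
H_t=\Omega_\infty+\sum_{k\ge1}\Pi_k(x_{t-k}x_{t-k}'),\qquad \Pi_k(X)=\sum_lP_{kl}XP_{kl}',
\end{equation}
where the $P_{kl}$ are products of coefficient matrices; see Lemma \ref{lem1}. Hence the conditional quantile of $y_t$ is
\begin{equation}\label{lin}
\mu_t=b_\tau a'H_ta=\omega_0+\sum_{k\ge1}x_{t-k}'M_{0k}x_{t-k},
\end{equation}
with $\omega_0=b_\tau a'\Omega_\infty a$ and $M_{0k}=b_\tau\sum_lP_{kl}'aa'P_{kl}\succeq0$. In the standard model $M_{0k}$ has rank at most $q$.

Choose an integer $K$ and a penalty level $\lambda>0$. For $\theta=(\omega,M_1,\dots,M_K)$ put
\[
f_t(\theta)=\omega+\sum_{k=1}^Kx_{t-k}'M_kx_{t-k},\qquad
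\Theta=\{\theta:\omega\ge0,\ M_1,\dots,M_K\succeq0\}.
\]
Given $x_1,\dots,x_n$, the procedure has three steps.
\begin{itemize}
\item \textit{Step E1 (Standardization and weights).} Let $N=\lfloor n/(4K^2)\rfloor$. Divide $x_K,x_{2K},\dots,x_{K^2N}$ into $K$ groups of $N$ vectors, and let $S_j$ be the average of $x_tx_t'$ over the $j$th group. Set
\[
S=\Big(\frac1K\sum_{j=1}^KS_j^{-1}\Big)^{-1},\qquad
w_t=\Big(1+\frac1{mK}\sum_{k=1}^Kx_{t-k}'S^{-1}x_{t-k}\Big)^{-1}.
\]
\item \textit{Step E2 (Semidefinite quantile regression).} Let $\mathcal T=\{t:n/2<t\le n-2K\}$. Find $\widehat\theta\in\Theta$ that minimizes, to within $a'Sa/n$,
\begin{equation}\label{crit}
L_n(\theta)+\lambda\sum_{k=1}^K\tr(SM_k),\qquad
L_n(\theta)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}w_t\rho_\tau(y_t-f_t(\theta)).
\end{equation}
\item \textit{Step E3 (Back transformation).} Report $\widehat Q_{n+1}=T^{-1}[f_{n+1}(\widehat\theta)]$.
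\end{itemize}

Problem \eqref{crit} is a semidefinite program with $K$ blocks of size $m$ and $O(n)$ linear constraints, so it can be solved in polynomial time. The estimate is unchanged if the same portfolio is expressed in another basis of assets. The harmonic mean in Step E1 keeps $S$ within constant factors of the covariance matrix when only second moments exist.

\begin{assum}\label{as1}
The innovations are i.i.d., and $\eta_t$ is independent of $\mathcal F_{t-1}$. Moreover $\eta_t=\sigma_te_t$, where $e_t\sim N(0,I_m)$, the scalar $\sigma_t>0$ is independent of $e_t$, and $E\sigma_t^2=1$.
\end{assum}

This includes Gaussian innovations and Student's $t_\nu$ innovations for every $\nu>2$. The law of $\sigma_t$ is unknown.

\begin{assum}\label{as2}
The process $\{(x_t,H_t)\}$ is strictly stationary, and $H_t$ is $\mathcal F_{t-1}$-measurable. The matrix $\Sigma=Ex_tx_t'$ is finite and nonsingular, and $\Omega\succeq\gamma\Sigma$ for a constant $\gamma\in(0,1/2]$.
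\end{assum}

For $m=1$, the last condition says that the GARCH coefficients sum to at most $1-\gamma$. Every covariance stationary model with nonsingular $\Omega$ satisfies it for some $\gamma$. The eigenvalues of $\Sigma$ are unrestricted, so strong common factors are allowed.

\begin{thm}\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, there are constants $C_0$ and $C$, depending only on $\tau,\gamma,p,q$ and the law of $\sigma_t$, with the following property. Let $n\ge2$, $K\ge C_0\log n$ and $\lambda\ge C_0K(m\log n/n)^{1/2}$, and put
\[
r_n=\lambda\sqrt K\ \text{ in the standard model},\qquad r_n=\sqrt\lambda\ \text{ in the general model}.
\]
Let $a\ne0$ be fixed, or a function of $\{x_t:1\le t\le n/4\}$. If $r_n\le1/C_0$, then
\[
\Pr\big(|\widehat Q_{n+1}/Q_{n+1}-1|>sr_n\big)\le C/s\qquad\text{for all }1\le s\le1/r_n.
\]
\end{thm}

The constants do not depend on $m$, $J$, $a$ or the coefficient matrices. The smallest admissible $K$ and $\lambda$ give the following rates.

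\begin{cor}\label{cor1}
Take $K=\lceil C_0\log n\rceil$ and $\lambda=C_0K(m\log n/n)^{1/2}$, and suppose that $m\log^4n/n\to0$. Uniformly over the models and portfolios of Theorem \ref{thm1},
\[
\frac{\widehat Q_{n+1}}{Q_{n+1}}-1=
\begin{cases}
O_p\{(m\log^4n/n)^{1/2}\}&\text{in the standard model},\\
O_p\{(m\log^3n/n)^{1/4}\}&\text{in the general model}.
\end{cases}
\]
\end{cor}

One estimator attains both rates, so it is not necessary to know which model holds. Nor is $C_0$ needed: $K=\lceil\log^2n\rceil$ and $\lambda=(m/n)^{1/2}\log^3n$ are admissible for large $n$, at the cost of further logarithms. In the general model, consistency holds even when the $nm$ observed returns are far fewer than the parameters.

\section{Minimax Lower Bounds}

The next theorem shows that both exponents are correct. It applies to every estimator, whatever its computational cost.

\begin{thm}\label{thm2}
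Let $\sigma_t=1$, $q\ge1$ and $a\ne0$. There are absolute constants $c,m_0>0$ such that, for $m\ge m_0$ and every estimator $\widetilde Q$ based on $x_1,\dots,x_n$, the following hold.
\begin{itemize}
\item[(i)] If $n\ge m$, some standard model satisfying Assumption \ref{as2} has
\[\Pr\{|\widetilde Q/Q_{n+1}-1|>c(m/n)^{1/2}\}\ge c.\]
\item[(ii)] If $m\le n\le m^3$, some general model satisfying Assumption \ref{as2} has
\[\Pr\{|\widetilde Q/Q_{n+1}-1|>c(m/n)^{1/4}\}\ge c.\]
\end{itemize}
\end{thm}

Thus a sample size of order $m$ is necessary in both models and, up to logarithms, sufficient. Enlarging the model from $m^2$ to $m^4$ parameters slows the rate but does not move this threshold.

\section{Comparison with Covariance Matrix Forecasts}

Let $\widehat\mu(a)$ be a forecast of $\mu_{n+1}(a)=b_\tau a'H_{n+1}a$. We call it a \emph{plug-in rule} if $\widehat\mu(a)=b_\tau a'\widehat Ha$, where the symmetric matrix $\widehat H$ is computed from $x_1,\dots,x_n$ without reference to $a$. The matrix may come from a BEKK, factor or conditional correlation model, or from no model at all. An estimate of $b_\tau$ can be absorbed into it. The first stage of a multivariate hybrid estimator would be such a rule.

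The comparison can be made within a small family of Gaussian standard models. Let $m=2d$ and $x_t=(X_t',Z_t')'$ with $X_t,Z_t\in\mathbb R^d$. Let $P_0$ be the law with $H_t=I$. For $u,v\in\{\pm d^{-1/2}\}^d$, let $P_{uv}$ be the law with
\begin{equation}\label{hard}
H_t=\diag(I+W_{t-1}uu',\,I),\qquad W_t=\{(v'Z_t)^2-1\}/2.
\end{equation}
Under $P_{uv}$, one unknown portfolio drives the volatility of another. With $\bar u=(u',0')'$ and $\bar v=(0',v')'$, this is \eqref{bekk} with $p=0$, $\Omega=I-\bar u\bar u'/2$ and $A_{11}=\bar u\bar v'/\sqrt2$. Hence $\Sigma=I$ and $\gamma=1/2$. Denote by $\mathcal P_0$ the finite family of all these laws, and define
\[
\mathcal R(\widehat\mu)=b_\tau^{-2}\max_{P\in\mathcal P_0}\ \sup_{\|a\|=1}E_P\{\widehat\mu(a)-\mu_{n+1}(a)\}^2.
\]
The supremum is outside the expectation, so $\widehat H$ need not be accurate in any matrix norm. The constant forecast $\widehat H=I$ has $\mathcal R=1/2$.

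\begin{thm}\label{thm3}
Let $n\ge2$. With $C$ depending only on $\tau$, the following hold.
\begin{itemize}
\item[(i)] Take $K$ and $\lambda$ as in Corollary \ref{cor1}, with $\lambda\sqrt K\le1/C_0$. The direct forecast $\min\{f_{n+1}(\widehat\theta),n\}$ has $\mathcal R\le Cm\log^5n/n$.
\item[(ii)] The plug-in rule obtained by exhaustive likelihood maximization over $\mathcal P_0$ has $\mathcal R\le Cm/n$.
\item[(iii)] Suppose that the entries of $\widehat H$ are polynomials of degree at most $D$ in the data. If $nD^6\le2^{-20}m^2$, then $\mathcal R\ge1/20$.
\item[(iv)] Some plug-in rule of degree six has $\mathcal R\le Cm^2/n$.
\end{itemize}
\end{thm}

For example, let $n=m^{3/2}$. The risk of the direct method then vanishes at a polynomial rate, whereas every plug-in rule of degree $o(m^{1/12})$ has risk bounded away from zero. Part (ii) shows that the data contain enough information for a plug-in rule, and part (iv) shows that the exponent two is exact.

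Low-degree polynomials are a standard proxy for efficient algorithms, and they capture moment and spectral methods (Hopkins, 2018; Kunisky et al., 2022; Schramm and Wein, 2022). To address arbitrary algorithms, we relate plug-in rules to the problem of testing $P_0$ against the uniform mixture $\bar P$ of the $P_{uv}$.

\begin{thm}\label{thm4}
(i) If $nD^6\le2^{-20}m^2$, every polynomial $g$ of degree at most $D$ in $x_1,\dots,x_n$ satisfies
\[
(\bar Eg-E_0g)^2\le2^{17}nD^6m^{-2}\var_0(g).
\]
(ii) Suppose that a plug-in rule using $n$ observations has $\mathcal R\le\epsilon^2$, where $\epsilon\to0$ as $m\to\infty$. Let $n_1=\lceil(1+\epsilon^2m^2)\log^3m\rceil$. Then there is a test of $P_0$ against $\bar P$ whose two error probabilities tend to zero. It uses $n+n_1$ observations, $n_1$ evaluations of $\widehat H$ and $O(n_1m^2)$ further operations.
\end{thm}

Fix $\kappa\in(0,1)$. By part (ii), a polynomial-time plug-in rule with $n\le m^{2-\kappa}$ and $\mathcal R\le m^{-\kappa}$ would give a consistent polynomial-time test from $O(m^{2-\kappa}\log^3m)$ observations. By part (i), all polynomials of degree up to $m^{\kappa/7}$ fail at that sample size. That no such test exists is a conjecture, which we do not prove, and low-degree predictions have exceptions in other problems (Buhai et al., 2025). Theorems \ref{thm1}--\ref{thm4} do not rely on it.

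\section{Conclusion and Discussion}

Under the unstructured BEKK model, the conditional quantile of a given portfolio can be estimated in polynomial time from nearly as few observations as there are assets. The transformation of Zheng et al.\ (2016) is what makes the problem convex. Their preliminary volatility fit, however, becomes the bottleneck in high dimensions, because covariance forecasts face a computational barrier at $m^2$ observations that direct quantile regression does not.

Several questions remain. First, the upper and lower bounds differ by logarithms. For $J=1$ and $p\ge2$ we obtain only the general rate, which may not be optimal for that subclass. Second, we have not treated non-spherical innovations, for which \eqref{quant} fails. Third, the portfolio may depend on the first quarter of the sample but not on the later observations. Finally, the results are theoretical. Data-driven tuning, confidence intervals and numerical performance are not studied here.

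\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\section*{Appendix: Technical Details}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities listed in Theorem \ref{thm1}. The constant $C_0$ is chosen last, sufficiently large. We use four known results.
\begin{itemize}
\item[(F1)] If $g$ is a polynomial of degree at most two in a Gaussian vector, then $\|g\|_{L^s}\le(s-1)\|g\|_{L^2}$ for $s\ge2$ (Janson, 1997, Chapter 5). The Paley--Zygmund inequality then gives $\Pr(g^2\ge Eg^2/2)\ge1/324$.
\item[(F2)] Let $Y_1,\dots,Y_N$ be i.i.d.\ $d\times d$ matrices with $0\preceq Y_i\preceq UI$, and let the $\epsilon_i$ be independent random signs. If $EY_1\succeq\kappa I$, then $N^{-1}\sum Y_i\succeq\kappa I/2$ with probability at least $1-de^{-N\kappa/(8U)}$. If $EY_1\preceq I$, then $E\|N^{-1}\sum\epsilon_iY_i\|\le\sqrt{2x}+x$ with $x=U\log(2d)/N$ (Tropp, 2015, Theorems 5.1.1 and 6.1.1).
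\item[(F3)] Let $V=\sup_g|N^{-1}\sum_ig(\xi_i)-Eg|$, where the $\xi_i$ are i.i.d.\ and $g$ ranges over a separable class with $|g|\le U$ and $Eg^2\le v$. Then $V\le2EV+C(\sqrt{vx/N}+Ux/N)$ with probability at least $1-e^{-x}$ (Bousquet, 2002).
\item[(F4)] For $1\le k\le d/2$, there are at least $e^{ckd}$ orthogonal projections of rank $k$ on $\mathbb R^d$ whose mutual Frobenius distances are at least $c\sqrt k$, with $c$ absolute (Pajor, 1998).
\end{itemize}

For invertible $G$, the process $Gx_t$ follows a model of the same type with covariance $GH_tG'$. Indeed, its innovation is $\eta_t$ multiplied by a predictable orthogonal matrix. The procedure is equivariant under this change and under rescaling of $a$. For Theorem \ref{thm1} we may therefore assume that
\[
\Sigma=I,\qquad\|a\|=1.
\]
Put $\varrho=(1-\gamma)^{1/\max(p,q)}$ and $\delta_n=K(m\log n/n)^{1/2}$. Lemmas \ref{lem1}--\ref{lem6} are stated under the conditions of Theorem \ref{thm1}, which imply
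\begin{equation}\label{size}
C_0\delta_n\le\lambda\le r_n\le1/C_0,\qquad n\ge C_0^4mK^2\log n,\qquad n^{-1}\le r_n^2.
\end{equation}

\begin{lemma}\label{lem1}
Expansion \eqref{arch} holds with $\Omega_\infty\succeq\gamma I$ and $\sum_k\varrho^{-k}\Pi_k(I)\preceq I$. In the standard model, each $\Pi_k$ has at most $q$ terms.
\end{lemma}

\begin{proof}
Let $\mathcal A_i(X)=\sum_lA_{il}XA_{il}'$, and define $\mathcal B_j$ likewise. These maps preserve the semidefinite order. Taking expectations in \eqref{bekk} gives
\[
\sum_i\mathcal A_i(I)+\sum_j\mathcal B_j(I)=I-\Omega\preceq(1-\gamma)I.
\]
After $s$ substitutions of \eqref{bekk}, the remainder is positive semidefinite with mean $(\sum_j\mathcal B_j)^s(I)\preceq(1-\gamma)^sI$. All other terms are positive semidefinite too. This gives \eqref{arch} with $\Omega_\infty\succeq\Omega$ and $\Pi_k=\mathcal A_k+\sum_j\mathcal B_j\circ\Pi_{k-j}$, where undefined maps are zero. The partial sums $U_s=\sum_{k\le s}\varrho^{-k}\Pi_k(I)$ satisfy, by induction,
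\[
U_s\preceq\sum_i\varrho^{-i}\mathcal A_i(I)+\sum_j\varrho^{-j}\mathcal B_j(U_{s-j})\preceq I.
\]
In the standard model, $P_{kl}=B_{11}^{k-l}A_{l1}$ for $l\le\min(k,q)$.
\end{proof}

Let $\theta_0=(\omega_0,M_{01},\dots,M_{0K})\in\Theta$. Lemma \ref{lem1} yields
\begin{equation}\label{tail}
\mu_t\ge b_\tau\gamma,\quad\sum_k\tr M_{0k}\le b_\tau,\quad
E\sup_{\|a\|=1}\{\mu_t-f_t(\theta_0)\}\le b_\tau m\varrho^K\le n^{-1},
\end{equation}
and $f_t(\theta_0)\le\mu_t$. Given $\mathcal F_0$, the future of the process can be generated by
\begin{equation}\label{rc}
x_t=\sigma_t\Big(\Omega_\infty^{1/2}e_t+\sum_{k\ge1}\Xi_{tk}x_{t-k}\Big),\qquad\Xi_{tk}=\sum_l\xi_{tkl}P_{kl},
\end{equation}
with independent standard normal $e_t$ and $\xi_{tkl}$. Indeed, given the past and $\sigma_t$, the right side is $N(0,\sigma_t^2H_t)$. Pedersen and Wintenberger (2018) use this representation for BEKK-ARCH models.

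Let $\beta(\ell)$ be the total variation distance between the joint law of $\{x_t\}_{t\le0}$ and $\{x_t\}_{t\ge\ell}$ and the product of their laws. Geometric decay for fixed $m$ is due to Boussama et al.\ (2011). We need the dependence on $m$.

\begin{lemma}\label{lem2}
For all $\ell\ge1$, $\beta(\ell)\le Cm\varrho^{\ell/2}$.
\end{lemma}

\begin{proof}
Take independent stationary pasts $\{x_t\}_{t\le0}$ and $\{\bar x_t\}_{t\le0}$. For $1\le t<\ell$, continue both by \eqref{rc} with common noise. The matrix $V_t=E(x_t-\bar x_t)(x_t-\bar x_t)'$ equals $2I$ for $t\le0$, and equals $\sum_k\Pi_k(V_{t-k})$ for $1\le t<\ell$. By Lemma \ref{lem1} and induction, $V_t\preceq2\varrho^tI$ for all $t<\ell$.

From time $\ell$ on, use a common $\sigma_t$ and couple the two conditional normal laws maximally. If the paths agree at times $\ell,\dots,t-1$, then $H_t-\bar H_t$ equals
\[
G_t=\sum_{s<\ell}\Pi_{t-s}(x_sx_s'-\bar x_s\bar x_s').
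\]
Since $\|yy'-zz'\|_F\le\|y-z\|(\|y\|+\|z\|)$, the Cauchy--Schwarz inequality gives
\[
E\|G_t\|_F\le2\sum_{s<\ell}\{\tr\Pi_{t-s}(V_s)\tr\Pi_{t-s}(I)\}^{1/2}
\le2\sqrt2\sum_{s<\ell}\varrho^{s/2}\tr\Pi_{t-s}(I)\le2\sqrt2\,m\varrho^{t/2}.
\]
The two Kullback--Leibler divergences between the normal laws sum to $\tr(H_t^{-1}G_t\bar H_t^{-1}G_t)/2\le\|G_t\|_F^2/(2\gamma^2)$. By Pinsker's inequality, the first disagreement occurs at $t$ with probability at most $E\|G_t\|_F/(2\gamma)$. The path $\{\bar x_t\}$ is stationary and independent of $\{x_t\}_{t\le0}$, so summing over $t\ge\ell$ proves the lemma.
\end{proof}

In particular $\beta(K)\le n^{-7}$. By induction, up to $n$ blocks of observations at mutual distances of at least $K$ have a joint law within $n^{-6}$ of the product law (Yu, 1994). We refer to this replacement as \emph{decoupling}.

\begin{lemma}\label{lem3}
There is $c_1>0$ such that, with probability at least $1-n^{-3}$,
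\begin{equation}\label{good}
c_1I\preceq S\preceq4I.
\end{equation}
\end{lemma}

\begin{proof}
By decoupling, treat the vectors in Step E1 as i.i.d. For a unit vector $u$, we have $\Pr(|u'x_t|\ge c)\ge1/2$ because $u'H_tu\ge\gamma$. Also $\Pr(\|x_t\|^2>4m)\le1/4$. Hence $E[x_tx_t'1\{\|x_t\|^2\le4m\}]\succeq2c_1I$ for some $c_1>0$. By (F2) and \eqref{size}, each event $G_j=\{S_j\succeq c_1I\}$ has probability at least $1-n^{-5}$. On their intersection $S\succeq c_1I$.

Next, $(u'S_ju)(u'S_j^{-1}u)\ge1$ and $ES_j=I$. The Cauchy--Schwarz inequality gives $E(u'S_j^{-1}u\,1_{G_j})\ge\Pr(G_j)^2\ge1/2$. Apply (F2) to the $K$ matrices $S_j^{-1}1_{G_j}$ with $U=1/c_1$. It follows that $S^{-1}\succeq I/4$, except with probability $me^{-c_1K/16}\le n^{-5}$.
\end{proof}

For $\Delta=(\delta,\Delta_1,\dots,\Delta_K)$ with symmetric $\Delta_k$, write $\|\Delta\|_*=\sum_k\|\Delta_k\|_*$ and $\|\Delta\|_F^2=\sum_k\|\Delta_k\|_F^2$. Neither involves $\delta$. Let $F$ be the distribution function of $T(\eta_{1t})/b_\tau$, where $\eta_{1t}$ is a coordinate of $\eta_t$. Then $F(1)=\tau$, and the density is bounded away from zero near one. Therefore
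\[
\Phi(x):=\int_0^x\{F(1+s)-\tau\}\,ds\ge c\varphi(x),\qquad\varphi(x)=\min(x^2,|x|).
\]
For nonrandom $a$ and $S$, define
\[
\mathcal E(\Delta)=E\,w_t\{\rho_\tau(y_t-\mu_t-f_t(\Delta))-\rho_\tau(y_t-\mu_t)\}
=E\{w_t\mu_t\Phi(f_t(\Delta)/\mu_t)\}.
\]
The equality holds because $y_t/\mu_t$ has conditional distribution $F$. Random values of $a$, $S$ or $\Delta$ are substituted after the expectation is taken. Under \eqref{good}, we have $E\mu_t=b_\tau$ and $Ew_t^{-1}\le1+1/c_1$.

\begin{lemma}\label{lem4}
Under \eqref{good}, (i) $\mathcal E(\Delta)\ge c\varphi\{(|\delta|-2\|\Delta\|_*)_+\}$, and (ii) in the standard model, $\mathcal E(\Delta)\ge c\varphi(\|\Delta\|_F)$.
\end{lemma}

\begin{proof}
Suppose that $\Pr(|f_t(\Delta)|\ge x)\ge1/648$. By Markov's inequality, at least half of this probability remains after intersecting with $\{\mu_t\le C,\ w_t\ge1/C\}$. Then $\mathcal E(\Delta)\ge c\varphi(x)$. Claim (i) follows, since $E|f_t(\Delta)-\delta|\le\|\Delta\|_*$.

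For (ii), take $t=K+1$ and use \eqref{rc}. Let $\mathcal G$ be generated by $\mathcal F_0$ and all $\sigma_s$ and $\xi_{skl}$. Given $\mathcal G$, the vector $(x_1',\dots,x_K')'$ is Gaussian. Its covariance $V$ satisfies, for $u=(u_1',\dots,u_K')'$,
\[
u'V^{-1}u=\sum_{s=1}^K\Big\|\Omega_\infty^{-1/2}\Big(\frac{u_s}{\sigma_s}-\sum_{k<s}\Xi_{sk}u_{s-k}\Big)\Big\|^2\le\sum_{s=1}^K\nu_s\|u_s\|^2.
\]
Here, by the Cauchy--Schwarz inequality with weights $\varrho^{k/2}$, we may take
\[
\nu_s=\frac2\gamma\Big(\sigma_s^{-2}+\frac1{1-\sqrt\varrho}\sum_{k=1}^{K-s}\varrho^{-k/2}\|\Xi_{s+k,k}\|^2\Big).
\]
Since $\|\Xi_{sk}\|^2\le\|\Pi_k(I)\|\sum_l\xi_{skl}^2$, Lemma \ref{lem1} gives $E\|\Xi_{sk}\|^2\le q\varrho^k$. Hence $\Pr(\nu_s>C)\le1/4$ for every $s$.

Let $\bar\Delta=\diag(\Delta_K,\dots,\Delta_1)$. The function $\tr(V_1\bar\Delta V_2\bar\Delta)$ is increasing in each of $V_1,V_2\succeq0$, and $V\succeq\diag(\nu_1^{-1}I,\dots,\nu_K^{-1}I)$. Therefore
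\[
\var\{f_t(\Delta)|\mathcal G\}\ge2\tr(V\bar\Delta V\bar\Delta)\ge2\sum_s\nu_s^{-2}\|\Delta_{K+1-s}\|_F^2.
\]
By Markov's inequality, with probability at least $1/2$ the indices with $\nu_s>C$ carry at most half of $\|\Delta\|_F^2$. On that event the conditional variance is at least $c\|\Delta\|_F^2$. Now (F1) gives $\Pr(|f_t(\Delta)|\ge c\|\Delta\|_F)\ge1/648$.
\end{proof}

\begin{lemma}\label{lem5}
Fix $R>0$. With probability at least $1-2n^{-3}$, \eqref{good} holds and
\[
L_n(\theta_0+\Delta)-L_n(\theta_0)\ge\mathcal E(\Delta)-CR\delta_n-2/n\qquad\text{whenever }|\delta|+\|\Delta\|_*\le R.
\]
\end{lemma}

\begin{proof}
Split $\mathcal T$ into its $2K$ residue classes modulo $2K$. Each has at least $n/(16K)$ elements. For one class, decouple the windows $(x_{t-K},\dots,x_t)$ from each other and from the observations up to $n/4$. Condition on the latter, so that $a$ and $S$ are fixed, and assume \eqref{good}.

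Let $Y_t=w_t\diag(1,x_{t-1}x_{t-1}',\dots,x_{t-K}x_{t-K}')$. Then $0\preceq Y_t\preceq4mKI$ and $EY_t\preceq I$. Regarding $\Delta$ as a block diagonal matrix, the summand of interest is
\[
g_t(\Delta)=\rho_\tau\{\zeta_t-\tr(Y_t\Delta)\}-\rho_\tau(\zeta_t),\qquad\zeta_t=w_t\{y_t-f_t(\theta_0)\}.
\]
Let $|\Delta|$ be the matrix absolute value. Then $|g_t(\Delta)|\le\tr(Y_t|\Delta|)\le4mKR$, and so $Eg_t^2(\Delta)\le4mKR^2$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of the centered class average by $4R$ times the expected operator norm of the class average of $\epsilon_tY_t$. By (F2), this is at most $CR\delta_n$. By (F3) with $x=6\log n$, the supremum is at most $CR\delta_n$, except with probability $n^{-6}$. Take a union bound over the classes and add the decoupling errors and the exception in Lemma \ref{lem3}. Finally, $|Eg_t(\Delta)-\mathcal E(\Delta)|\le2/n$ by \eqref{tail}.
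\end{proof}

\begin{lemma}\label{lem6}
Let $\widehat\Delta=\widehat\theta-\theta_0$. With probability at least $1-2n^{-3}$, \eqref{good} holds, $\mathcal E(\widehat\Delta)\le Cr_n^2$ and $|\widehat\delta|+\|\widehat\Delta\|_*\le Cr_n^2/\lambda$.
\end{lemma}

\begin{proof}
We localize by convexity, as in van de Geer (2008). Work on the event of Lemma \ref{lem5} with $R=R_0r_n^2/\lambda$, where $R_0$ is chosen below. If $C_0$ is large relative to $R_0$, the term $CR\delta_n$ is at most $r_n^2$. Let $\Delta=s\widehat\Delta$, where $s\in(0,1]$ is the largest value for which $|\delta|+\|\Delta\|_*\le R$. The criterion \eqref{crit} is convex, and the optimization error is at most $4/n$. Hence
\begin{equation}\label{basic}
\mathcal E(\Delta)+\lambda\sum_k\tr(S\Delta_k)\le7r_n^2.
\end{equation}
Let $\nu$ be the sum of the absolute values of the negative eigenvalues of all the matrices $S^{1/2}\Delta_kS^{1/2}$. Then $\sum_k\tr(S\Delta_k)\ge c_1\|\Delta\|_*-2\nu$. We bound $\nu$ using $\Delta_k\succeq-M_{0k}$.

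In the general model, $\nu\le\sum_k\tr(SM_{0k})\le4b_\tau$, so $2\lambda\nu\le Cr_n^2$. In the standard model, each $\Delta_k$ has at most $q$ negative eigenvalues, so $\nu\le4\sqrt{qK}\|\Delta\|_F$. Since $r_n\le1/C_0$, Lemma \ref{lem4}(ii) then gives
\[
2\lambda\nu\le8\sqrt q\,r_n\|\Delta\|_F\le\mathcal E(\Delta)/2+Cr_n^2.
\]
In both cases \eqref{basic} yields $\mathcal E(\Delta)+\lambda\|\Delta\|_*\le Cr_n^2$. Lemma \ref{lem4}(i) gives $|\delta|\le2\|\Delta\|_*+Cr_n$. As $\lambda\le r_n$, it follows that $|\delta|+\|\Delta\|_*\le Cr_n^2/\lambda$, where $C$ does not depend on $R_0$. Choosing $R_0>C$ forces $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Omit the subscript $n+1$, and consider the events
\[
G_1=\{\mu-f(\theta_0)>r_n\mu/2\},\qquad G_2=\{|f(\widehat\Delta)|>sr_nf(\theta_0)/2\}.
\]
Outside $G_1\cup G_2$ we have $|f(\widehat\theta)/\mu-1|\le sr_n$. This implies the asserted accuracy, because $|\sqrt x-1|\le|x-1|$ for $x\ge0$. By \eqref{size} and \eqref{tail}, $\Pr(G_1)\le C/(nr_n)\le C/s$.

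The event $G_2$ depends only on $(a,S,\widehat\Delta)$, which is $\mathcal F_{n-2K}$-measurable, and on $(x_{n+1-K},\dots,x_n)$. By decoupling and Lemma \ref{lem6}, at a cost of $3n^{-3}$ we may take $(a,S,\widehat\Delta)$ nonrandom, satisfying \eqref{good} and $\mathcal E(\widehat\Delta)\le Cr_n^2$. On $G_2\setminus G_1$ we have $|f(\widehat\Delta)|/\mu>sr_n/4$. If also $w\ge1/s$, then $w\mu\Phi(f(\widehat\Delta)/\mu)\ge csr_n^2$, since $sr_n\le1$. By Markov's inequality,
\[
\Pr(G_2)\le\Pr(G_1)+Ew^{-1}/s+\mathcal E(\widehat\Delta)/(csr_n^2)\le C/s.\qedhere
\]
\end{proof}

Corollary \ref{cor1} follows by substituting the values of $K$ and $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm2}]
By a change of basis, take $a=(1,0,\dots,0)'$, and write $x_t=(x_{1t},z_t')'$. Put $k=1$ in (i), and $k=\max\{1,\lfloor(n/m)^{1/2}/4\rfloor\}$ in (ii). In both cases $k\le(m-1)/2$. Let $\epsilon=(c_2m/n)^{1/2}$ for a small $c_2\le1$, so that $\epsilon k\le1$. Let $\mathcal M$ consist of the projections in (F4), with $d=m-1$, multiplied by $\epsilon$. For $M\in\mathcal M$ define
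\[
H_t=\diag\{h_M(z_{t-1}),I\},\qquad h_M(z)=1+z'Mz.
\]
This is \eqref{bekk} with $J=k$, $\Omega=I$ and $\Sigma\preceq2I$, and it is a standard model when $k=1$.

The pairs $(x_{1t},z_{t-1})$, $1\le t\le n$, are i.i.d. Call their collection $\mathcal D$. The only other observation is $z_n$, which is standard normal and independent of $\mathcal D$. For $h,\bar h\ge1$, the divergence of $N(0,h)$ from $N(0,\bar h)$ is at most $(h-\bar h)^2/2$. Compare the law of $\mathcal D$ with the law in which $h_M$ is replaced by its mean $1+\epsilon k$. The divergence is at most $n\var\{h_M(z_0)\}/2=n\epsilon^2k=c_2km$. For small $c_2$ and large $m_0$, Fano's inequality shows that every $\mathcal D$-measurable choice of $M$ is wrong with average probability at least $1/2$.

Let $Q_M=\{b_\tau h_M(z_n)\}^{1/2}$. For distinct $M,\widetilde M\in\mathcal M$, we have $E\{h_M(z_n)-h_{\widetilde M}(z_n)\}^2\ge c\epsilon^2k$ and $Eh_M(z_n)\le2$. By (F1) and Markov's inequality, there is $c_3>0$ such that
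\[
\Pr\{|Q_M-Q_{\widetilde M}|>c_3\epsilon\sqrt k\,(Q_M+Q_{\widetilde M})\}\ge c_3.
\]
On this event, $\widetilde Q$ cannot be within relative error $c_3\epsilon\sqrt k$ of both. So at most one $M$ satisfies
\[
\Pr(|\widetilde Q/Q_M-1|>c_3\epsilon\sqrt k\,|\,\mathcal D)<c_3/2.
\]
Choose that $M$ if it exists. By Fano's bound, some model has $\Pr(|\widetilde Q/Q_{n+1}-1|>c_3\epsilon\sqrt k)\ge c_3/4$. Finally, $\epsilon\sqrt k$ has order $(m/n)^{1/2}$ in (i) and $(m/n)^{1/4}$ in (ii).
\end{proof}

We turn to Section 4. Under every law in $\mathcal P_0$, the pairs $(X_t,Z_{t-1})$, $1\le t\le n$, are i.i.d.\ and independent of $Z_n\sim N(0,I)$. Together with $Z_n$, they contain the sample. Let $h_j$ now denote the orthonormal Hermite polynomials. The numbers $c_{jk}=E_{uv}\{h_j(u'X_1)h_k(v'Z_0)\}$ do not depend on $(u,v)$. Define
\[
\Lambda_{uv}=\sum_{j_1+k_1+\dots+j_n+k_n\le D}\ \prod_{t=1}^nc_{j_tk_t}h_{j_t}(u'X_t)h_{k_t}(v'Z_{t-1}).
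\]
Under $P_{uv}$, the components of $X_t$ and $Z_{t-1}$ orthogonal to $u$ and $v$ are standard normal and independent of the rest. Checking on the Hermite basis in these coordinates gives
\begin{equation}\label{rep}
E_{uv}g=E_0(g\Lambda_{uv})
\end{equation}
for every polynomial $g$ of degree at most $D$ in the pairs. Let $(u,v)$ and $(\tilde u,\tilde v)$ be independent and uniformly distributed. Put $\zeta_1=u'\tilde u$, $\zeta_2=v'\tilde v$ and $\Psi=E_0(\Lambda_{uv}\Lambda_{\tilde u\tilde v})$.

\begin{lemma}\label{lem7}
If $nD^6\le2^{-20}m^2$, then $\|\Psi-1\|_{L^2}\le2^{17}nD^6/m^2\le1/8$.
\end{lemma}

\begin{proof}
Given $Z_0$, the variable $u'X_1$ is $N(0,1+W_0)$. By the Hermite generating function, $E_{uv}\{h_j(u'X_1)|Z_0\}$ is zero for odd $j$, and equals $(j-1)!!\,(j!)^{-1/2}W_0^{j/2}$ for even $j$. Since $W_0=h_2(v'Z_0)/\sqrt2$, we obtain $c_{00}=1$ and $c_{jk}=0$ for $1\le j+k\le3$. For even $j\ge2$, Parseval's identity and (F1) give $\sum_kc_{jk}^2\le EW_0^j\le j^j$. Hence $\sum_{j+k=s}c_{jk}^2\le2s^s$. By orthogonality,
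\[
\Psi=\sum_{j_1+k_1+\dots+j_n+k_n\le D}\ \prod_{t=1}^nc_{j_tk_t}^2\zeta_1^{j_t}\zeta_2^{k_t}.
\]
A nonzero term of total degree $s$ involves $l\le s/4$ time points. There are at most $2^s$ ways to write $s$ as an ordered sum of positive integers. For each, the time points can be chosen in at most $n^{s/4}$ ways, and the coefficients sum to at most $2^ls^s$. With $\zeta=\max(|\zeta_1|,|\zeta_2|)$, this gives
\[
|\Psi-1|\le\sum_{s=4}^D(4sn^{1/4}\zeta)^s.
\]
Khintchine's inequality gives $\|\zeta\|_{L^{2s}}\le2(2s/d)^{1/2}=4(s/m)^{1/2}$. Therefore $\|\Psi-1\|_{L^2}\le\sum_{s\ge4}x^s\le2x^4$, where $x=16D^{3/2}n^{1/4}m^{-1/2}\le1/2$.
\end{proof}

We also need a polarization bound. Each off-diagonal entry of a symmetric matrix $\Gamma$ is half the difference of the values of $a'\Gamma a$ at two fixed unit vectors. Hence, for a random symmetric $k\times k$ matrix,
\begin{equation}\label{polar}
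E\|\Gamma\|_F^2\le k^2\sup_{\|a\|=1}E(a'\Gamma a)^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) In $\mathcal P_0$ we have $\mu_t=f_t(\theta_0)$ and $E\mu_t^3\le C$, and all unit projections of $x_t$ have bounded fourth moments. By the spectral decomposition and Minkowski's inequality, $\|f_t(\Delta)\|_{L^2}\le C(|\delta|+\|\Delta\|_*)$ for nonrandom $\Delta$. Replacing $\mu_{n+1}$ by $\min(\mu_{n+1},n)$ costs at most $C/n$ in mean square. The remaining squared error is bounded both by $n^2$ and by $f_{n+1}^2(\widehat\Delta)$. By decoupling and Lemma \ref{lem6}, its mean is at most $C(r_n^2/\lambda)^2+3/n\le C\lambda^2K^2$, which is of order $m\log^5n/n$.

(ii) Let $\widehat P$ maximize the likelihood of the observed pairs, $2\le t\le n$. Let $\mathsf h(P,\widetilde P)$ be the $L^2$ distance between the square roots of the densities of one pair. Markov's inequality for the square root of the likelihood ratio gives $P(\widehat P=\widetilde P)\le\exp\{-(n-1)\mathsf h^2(P,\widetilde P)/2\}$. Since $|\mathcal P_0|\le2^m+1$, we obtain $E_P\mathsf h^2(P,\widehat P)\le Cm/n$.

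Fix a unit vector $a=(a_1',a_2')'$. Let $g(Z_0)$ be the difference between the values of $a'H_1a$ under $\widetilde P$ and $P$, and put $\phi=(a_1'X_1)^2g(Z_0)$. Then $E_{\widetilde P}\phi-E_P\phi=Eg^2$. As $g$ is quadratic, (F1) gives $E\phi^2\le CEg^2$ under both laws. By the Cauchy--Schwarz inequality,
\[
Eg^2\le\{2(E_P\phi^2+E_{\widetilde P}\phi^2)\}^{1/2}\,\mathsf h(P,\widetilde P),
\]
so $Eg^2\le C\mathsf h^2(P,\widetilde P)$. The claim follows because $Z_n$ is independent of $\widehat P$.

(iii) Let $\epsilon^2=\mathcal R$, and let $\Gamma$ be the upper left $d\times d$ block of $\widehat H-I$. Write $W^{(v)}=\{(v'Z_n)^2-1\}/2$, so that $E(W^{(v)}W^{(\tilde v)})=\zeta_2^2/2$. Accuracy under $P_0$ and \eqref{polar} give $E_0\|\Gamma\|_F^2\le\epsilon^2d^2$. Accuracy under $P_{uv}$ at $a=\bar u$ gives $E_{uv}(u'\Gamma u-W^{(v)})^2\le\epsilon^2$, and hence
\[
E_{uv}(W^{(v)}u'\Gamma u)\ge1/2-\epsilon/\sqrt2.
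\]
Apply \eqref{rep} conditionally on $Z_n$. The average of the left side over $(u,v)$ is then $E_0\tr(\Gamma\Upsilon)$, where $\Upsilon$ is the average of $\Lambda_{uv}W^{(v)}uu'$. By Lemma \ref{lem7} and $E\zeta_i^4\le3/d^2$,
\[
E_0\|\Upsilon\|_F^2=\tfrac12E(\zeta_1^2\zeta_2^2\Psi)\le\tfrac12(E\zeta_1^4E\zeta_2^4)^{1/2}\|\Psi\|_{L^2}\le\frac{27}{16d^2}.
\]
The Cauchy--Schwarz inequality now gives $1/2-\epsilon/\sqrt2\le\epsilon\sqrt{27}/4$. This implies $\epsilon^2>1/20$.

(iv) Let $M=Z_nZ_n'-I$, and take $\widehat H=I+\diag(\Gamma,0)$ with
\[
\Gamma=\frac1{2(n-1)}\sum_{t=2}^n(X_tX_t'-I)(Z_{t-1}'MZ_{t-1}-\tr M).
\]
Given $Z_n$, the summands are i.i.d. The conditional mean of $\Gamma$ is $(v'Mv/2)uu'=W_nuu'$ under $P_{uv}$, and zero under $P_0$. By (F1), the conditional variance of $a_1'\Gamma a_1$ is at most $C\|M\|_F^2/n$ for $\|a_1\|\le1$. Finally, $E\|M\|_F^2=d(d+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
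(i) Let $\bar\Lambda$ be the average of the $\Lambda_{uv}$, so that $E_0\bar\Lambda=1$. By \eqref{rep}, applied conditionally on $Z_n$, we have $\bar Eg-E_0g=E_0\{(g-E_0g)(\bar\Lambda-1)\}$. Also $E_0(\bar\Lambda-1)^2=E\Psi-1$. The claim follows from the Cauchy--Schwarz inequality and Lemma \ref{lem7}.

(ii) For $n<t\le n+n_1$, let $\Gamma_t=\widehat H(x_{t-n},\dots,x_{t-1})-I$ and $U_t=x_t'\Gamma_tx_t-\tr\Gamma_t$. Reject $P_0$ if the average of the $U_t$ exceeds $1/4$.

We have $E(U_t|\mathcal F_{t-1})=\tr\{\Gamma_t(H_t-I)\}$, which is zero under $P_0$. Under $P_{uv}$ it equals $W_{t-1}\bar u'\Gamma_t\bar u$, and by stationarity this is within $\epsilon$ of $W_{t-1}^2$ in $L^1$. The average of the conditional means therefore converges in probability to $1/2$, uniformly in $(u,v)$.

Moreover, $\var(U_t|\mathcal F_{t-1})\le2\|H_t\|^2\|\Gamma_t\|_F^2$, and \eqref{polar} gives $E\|\Gamma_t\|_F^2\le2\epsilon^2m^2+1$. Hence the average of the martingale differences
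\[
\{U_t-E(U_t|\mathcal F_{t-1})\}\,1\{\|H_t\|\le5\log m\}
\]
has variance $O(1/\log m)$. By the normal tail bound, all the indicators equal one, except with probability at most $2n_1m^{-4}\to0$. Both error probabilities therefore tend to zero.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.

Boussama, F., Fuchs, F. and Stelzer, R. (2011). Stationarity and geometric ergodicity of BEKK multivariate GARCH models. \emph{Stochastic Process. Appl.} 121.

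Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. K. (2025). The quasi-polynomial low-degree conjecture is false. arXiv preprint.

Cai, T. T. and Zhang, A. (2015). ROP: matrix recovery via rank-one projections. \emph{Ann. Statist.} 43.

Cand\`es, E. J., Strohmer, T. and Voroninski, V. (2013). PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.} 66.

Chen, K., Lin, Y. and Zhu, Q. (2025). A robust and scalable estimation for high-dimensional volatility models. arXiv:2510.17578.

Comte, F. and Lieberman, O. (2003). Asymptotic theory for multivariate GARCH processes. \emph{J. Multivariate Anal.} 84.

Engle, R. F. and Kroner, K. F. (1995). Multivariate simultaneous generalized ARCH. \emph{Econometric Theory} 11.

Francq, C. and Zako\"ian, J.-M. (2018). Estimation risk for the VaR of portfolios driven by semi-parametric multivariate models. \emph{J. Econometrics} 205.

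Francq, C. and Zako\"ian, J.-M. (2020). Virtual historical simulation for estimating the conditional VaR of large portfolios. \emph{J. Econometrics} 217.

Gong, H. and Jiang, F. (2026). Tensor-BEKK: conditional covariance modeling and inference for tensor-valued time series. arXiv:2609.18157.

Hafner, C. M. and Preminger, A. (2009). On asymptotic theory for multivariate GARCH models. \emph{J. Multivariate Anal.} 100.

Hopkins, S. B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

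Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc.} B 67.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} 39.

Pajor, A. (1998). Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis}, MSRI Publ. 34.

Pakel, C., Shephard, N., Sheppard, K. and Engle, R. F. (2021). Fitting vast dimensional time-varying covariance models. \emph{J. Bus. Econom. Statist.} 39.

Pedersen, R. S. and Wintenberger, O. (2018). On the tail behavior of a class of multivariate conditionally heteroskedastic processes. \emph{Extremes} 21.

Rombouts, J. V. K. and Verbeek, M. (2009). Evaluating portfolio Value-at-Risk using semi-parametric GARCH models. \emph{Quant. Finance} 9.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.

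Tang, R., Han, Y. and Zhang, A. R. (2026). Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36.

Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. \emph{J. Amer. Statist. Assoc.} 104.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2016). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. arXiv preprint; published in \emph{J. R. Stat. Soc.} B 80 (2018).

\endgroup
\end{document}
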